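\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\x}{\mathrm{x}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf An Elementary Proof of the Convex Criteria\\ for Hydrodynamic Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ahmadi, Valmorbida and Papachristodoulou that matrix inequalities certify exponential stability, induced $\mathcal{L}^2$-norm bounds and input-to-state stability (ISS) for viscous flows independent of one coordinate. The proof needs one divergence identity, Parseval's identity and an integrating factor. It dispenses with the Payne--Weinberger inequality and with auxiliary Lyapunov theorems, gives an explicit decay rate, and does not require a unidirectional laminar flow. It also shows that the stability test alone implies ISS. Rotating Couette flow serves as an example.
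\end{abstract}

\section{INTRODUCTION}

The classical way to prove that a laminar flow attracts perturbations of every size is to show that their kinetic energy decreases~\cite{Se59,J76}. This fails at Reynolds numbers $Re$ for which the energy can grow transiently. Quartic Lyapunov functionals, found by sum-of-squares optimization, can go beyond that limit~\cite{GC12,FGC22,DCG26}.

For perturbations independent of one coordinate, a quadratic remedy is available. Joseph and Hung~\cite{JH71} gave the velocity along that coordinate its own weight in the energy. Plane Couette flow is globally stable to streamwise constant perturbations at every $Re$~\cite{BBD02}, and a short weighted-energy proof for unforced, non-rotating Couette and Poiseuille flows is given in~\cite{FGM18}.

Ahmadi, Valmorbida and Papachristodoulou~\cite{AVP15} admitted body forces and an arbitrary linear term, such as a Coriolis force. Their main result~\cite[Corollary~2]{AVP15} states that three matrix inequalities in the weights imply, respectively, exponential stability, induced $\mathcal{L}^2$-norm bounds and ISS. The proof has four stages. Lyapunov and dissipativity theorems are quoted from~\cite{VAP14,AVP14}. The derivative of the weighted energy is estimated by separate integrations by parts and the Payne--Weinberger inequality for convex domains~\cite{PW60}. Three integral criteria are then derived, with the decay rate obtained by an appeal to continuity. Lastly, these criteria are turned into matrices for unidirectional laminar flows. The extended version~\cite{AVGP19} keeps this chain of statements and the use of~\cite{PW60}, but replaces exponential stability by a time-integrated bound.

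In this paper, we derive the result from a single estimate, quoting no theorem from these works. The functional is that of~\cite{JH71,AVP15}. The local energy balance and the Fourier proof of Wirtinger's inequality, which we use, are classical. The simplification comes from two observations.
\begin{itemize}
\item Convection by the \emph{total} velocity, pressure and viscous transport combine into one flux, which vanishes wherever the perturbation does. One integration removes them all and produces the matrix directly, for every laminar flow. No intermediate integral criteria are needed.
\item Under the boundary conditions at hand, Parseval's identity gives a \emph{strictly better} constant than~\cite{PW60}. The surplus is itself a decay rate. This removes both the Payne--Weinberger theorem and the continuity step.
\end{itemize}
The second point also closes a gap. The stability hypothesis of~\cite[Corollary~2]{AVP15} is a non-strict inequality, while the criterion invoked to prove it is strict; moreover, in infinite dimensions strictness and continuity alone do not yield a uniform rate. The printed statement needs a few corrections, which Remarks~\ref{rem:kappa} and~\ref{rem:print} record.

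Section~\ref{sec:prel} fixes the model and the definitions. Sections~\ref{sec:lyap} and~\ref{sec:convex} contain the whole proof. Section~\ref{sec:ex} treats rotating Couette flow, and Section~\ref{sec:concl} concludes.

\smallskip
\noindent\textbf{Notation:} A prime denotes transposition, $\mathrm{I}$ is the $3\times3$ identity, and $\vec e_l$ is the $l$-th coordinate vector. For a symmetric matrix, $A\ge0$ means positive semidefinite. We write $\int_\Omega$ for the area integral, $\|\cdot\|$ for the $\mathcal{L}^2(\Omega)$ norm, and $\|f\|_{[0,\infty)}^2=\int_0^\infty\|f(t)\|^2\,\mathrm{d}t$. The Sobolev spaces are $\mathcal{H}^s$. The class $\mathcal{K}_\infty$ consists of the increasing bijections of $[0,\infty)$.

\section{Preliminaries}\label{sec:prel}

\subsection{Flow Model}

Label the coordinates so that $\partial_{x_1}=0$. As in~\cite{AVP15}, $\x=(x_2,x_3)$ ranges over a rectangle $\Omega$. Let $\ell$ be the length of its longest side and $D>\ell$ its diameter, and put
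\begin{equation}\label{eq:const}
\nu=\frac1{Re},\quad C=\frac{\pi^2}{D^2},\quad
\lambda=2\nu\Big(\frac{\pi^2}{\ell^2}-C\Big)>0.
\end{equation}
Let $\bU\in\mathcal{C}^1(\overline\Omega)$ be a steady, divergence-free laminar flow and let $F\in\mathbb{R}^{3\times3}$. Under a body force $\bd$, the velocity and pressure perturbations $(\bu,p)$ obey
\begin{equation}\label{eq:NS}
\begin{aligned}
\partial_t\bu+(\bU+\bu)\cdot\nabla\bu+\nabla p-\nu\nabla^2\bu&=\bd-G\bu,\\
\nabla\cdot\bu&=0,
\end{aligned}
\end{equation}
where $G_{ij}(\x)=\partial_{x_j}U_i-F_{ij}$.

Each pair of opposite sides of $\Omega$ is either a pair of walls, on which $\bu=0$, or a periodic pair, on which $\bu$, $\nabla\bu$, $p$ and $\bU$ match. If there are no walls, we assume $\int_\Omega\bu=0$, as in~\cite[Lemma~1]{AVP15}. Without this condition, constant fields would be steady perturbations for $\bU=0$, $F=0$.

Solutions may be classical or strong. It is enough that $\bu:[0,\infty)\to\mathcal{L}^2$ is continuous and is locally absolutely continuous for $t>0$, that $\bu(t)\in\mathcal{H}^2$ and $p(t)\in\mathcal{H}^1$ for almost every $t$, and that $\bd$ is square integrable on bounded time intervals.

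\subsection{Stability and Input-to-State Analysis}

\begin{defi}[Exponential Stability]
System~\eqref{eq:NS} is exponentially stable, with rate $\lambda>0$ and overshoot $\kappa\ge1$, if all solutions with $\bd\equiv0$ satisfy
\begin{equation}\label{eq:exp}
\|\bu(t)\|^2\le\kappa e^{-\lambda t}\|\bu(0)\|^2,\qquad t\ge0.
\end{equation}
\end{defi}

\begin{defi}[Input-to-State Properties]\leavevmode
\begin{itemize}
\item[A.] System~\eqref{eq:NS} has induced $\mathcal{L}^2$-norm bounds $\eta_1,\eta_2,\eta_3$ if $\bu(0)=0$ implies
\begin{equation}\label{eq:gain}
\|\bu\|_{[0,\infty)}\le\sum_{l=1}^3\eta_l\|d_l\|_{[0,\infty)}.
\end{equation}
\item[B.] It is ISS with respect to a function $\sigma(\x,\bd)\ge0$ if there are $\psi>0$ and $\beta,\tilde\beta,\chi\in\mathcal{K}_\infty$ such that, for all solutions and all $t>0$,
\begin{multline}\label{eq:iss}
\|\bu(t)\|\le\beta\big(e^{-\psi t}\chi(\|\bu(0)\|)\big)\\
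+\tilde\beta\Big(\sup_{0\le\tau<t}\int_\Omega\sigma(\x,\bd(\tau,\x))\Big).
\end{multline}
\end{itemize}
\end{defi}

\begin{rem}\label{rem:kappa}
Definition~1 of~\cite{AVP15} is printed without $\kappa$. With $\kappa=1$ the stability assertion is false, as the exact solution in Appendix~A shows. We prove it with overshoot $1$ in the weighted norm, and hence in the usual form~\eqref{eq:exp}.
\end{rem}

\section{A Lyapunov and Storage Functional}\label{sec:lyap}

Fix $K=\diag(k_1,k_2,k_3)$ with $k_1>0$ and $k_2=k_3>0$. Define
\[
E=\tfrac12\bu'K\bu,\qquad V=\int_\Omega E,
\]
\begin{equation}\label{eq:M}
M(\x)=\nu CK+\tfrac12\big(KG+G'K\big).
\end{equation}
The following estimate is the only place where the flow equations enter.

\begin{prop}\label{prop}
Every solution of~\eqref{eq:NS} satisfies, for almost every $t$,
\begin{equation}\label{eq:key}
\dot V+\lambda V\le\int_\Omega\big(\bu'K\bd-\bu'M\bu\big).
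\end{equation}
\end{prop}

\begin{proof}
Since $\partial_{x_1}p=0$, we have $K\nabla p=k_2\nabla p$. Multiply~\eqref{eq:NS} by $\bu'K$. As $\bu$ and $\bU$ are divergence-free, the product rule gives
\begin{multline}\label{eq:local}
\partial_tE+\nabla\cdot\big(E(\bU+\bu)+k_2\,p\,\bu-\nu\nabla E\big)\\
=\bu'K\bd-\bu'KG\bu-\nu\sum_{l}k_l|\nabla u_l|^2.
\end{multline}
The flux in parentheses matches on periodic sides. It vanishes on walls, because $\bu$, $E$ and $\nabla E=\sum_lk_lu_l\nabla u_l$ do. So the left side integrates over $\Omega$ to $\dot V$.

Extend $u_l$ by odd reflection across the walls, if there are any. The result is a doubly periodic $\mathcal{H}^1$ function with mean zero and periods at most $2\ell$. Every wave vector in its Fourier series therefore has length at least $\pi/\ell$. Reflection multiplies $\|u_l\|^2$ and $\|\nabla u_l\|^2$ by the same factor, so Parseval's identity gives $\|\nabla u_l\|^2\ge(\pi/\ell)^2\|u_l\|^2$. By~\eqref{eq:const},
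\[
\nu\sum_lk_l\|\nabla u_l\|^2\ge\lambda V+\nu C\int_\Omega\bu'K\bu .
\]
Inserting this in the integral of~\eqref{eq:local} gives~\eqref{eq:key}.
\end{proof}

\section{Convex Formulation}\label{sec:convex}

We can now read off the main theorem. Let $\underline k=\min_lk_l$ and $\kappa=\max_lk_l/\underline k$, so that
\begin{equation}\label{eq:equiv}
\underline k\|\bu\|^2\le2V\le\kappa\underline k\|\bu\|^2.
\end{equation}
For diagonal matrices $A$ and $B$, write
\[
N(A,B)=\begin{bmatrix}M-A&-K/2\\-K/2&B\end{bmatrix}.
\]

\begin{thm}[cf.\ {\cite[Corollary~2]{AVP15}}]\label{thm}
Let $\eta_l,\psi_l$ be positive constants and $\sigma_l(\x)\ge0$ measurable functions, $l=1,2,3$. Consider the conditions, each required for all $\x\in\Omega$,

\noindent I) $M\ge0$,

\noindent II) $N\big(\mathrm{I},\diag(\eta_l^2)\big)\ge0$,

\noindent III) $N\big(\diag(\psi_lk_l),\diag(\sigma_l)\big)\ge0$.

\noindent They imply, respectively, that system~\eqref{eq:NS}

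\noindent I) is exponentially stable, with $\lambda$ and $\kappa$ as in~\eqref{eq:const} and~\eqref{eq:equiv},

\noindent II) has induced $\mathcal{L}^2$-norm bounds $\eta_1,\eta_2,\eta_3$,

\noindent III) is ISS with $\sigma=\sum_l\sigma_l(\x)d_l^2$ and $\psi=\lambda+2\min_l\psi_l$.
\end{thm}

\begin{proof}
If $N(A,B)\ge0$, evaluating its quadratic form at $(\bu,\bd)$ gives $\bu'K\bd-\bu'M\bu\le\bd'B\bd-\bu'A\bu$. Hence, by~\eqref{eq:key},
\begin{equation}\label{eq:diss}
\dot V+\lambda V+\int_\Omega\bu'A\bu\le g:=\int_\Omega\bd'B\bd .
\end{equation}

\noindent I) For $\bd\equiv0$, \eqref{eq:key} says that $e^{\lambda t}V$ is nonincreasing. With~\eqref{eq:equiv}, this gives~\eqref{eq:exp}.

\noindent II) Integrate~\eqref{eq:diss} over $[0,T]$, use $V(0)=0$ and $V\ge0$, and let $T\to\infty$. We get $\|\bu\|_{[0,\infty)}^2\le\sum_l\eta_l^2\|d_l\|_{[0,\infty)}^2$, which implies~\eqref{eq:gain}.

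\noindent III) Here~\eqref{eq:diss} gives $\dot V+\psi V\le g$. Multiply by $e^{\psi t}$, integrate and use~\eqref{eq:equiv} to obtain
\begin{equation}\label{eq:issq}
\|\bu(t)\|^2\le\kappa e^{-\psi t}\|\bu(0)\|^2+\frac{2}{\underline k\psi}\sup_{[0,t)}g.
\end{equation}
Taking square roots gives~\eqref{eq:iss} with $\beta(r)=\sqrt r$, $\chi(r)=\kappa r^2$ and $\tilde\beta(r)=\sqrt{2r/(\underline k\psi)}$.
\end{proof}

The proof is complete. The next three remarks match it with the statements of~\cite{AVP15}.

\begin{rem}\label{rem:print}
Corollary~2 of~\cite{AVP15} is the case $\bU=U_1(\x)\vec e_1$. The entries of~\eqref{eq:M} are then
\begin{align*}
M_{ll}&=k_l\,(C/Re-F_{ll}),\\
M_{1j}&=\tfrac12\big(k_1(\partial_{x_j}U_1-F_{1j})-k_jF_{j1}\big),\quad j=2,3,\\
M_{23}&=-\tfrac12k_2(F_{23}+F_{32}).
\end{align*}
Thus I)--III) are inequalities (30)--(32) of the arXiv version, after three misprints are corrected as that paper's own computations require. The entry $M_{23}$, printed as $-k_jF_{jm}/2$, is taken from its expansion (33). Two of the $\eta_l^2$, interchanged in (31), are paired with the $d_l$ as in (35). The constant $C$, printed as $\pi^2/D$ in (22), is $\pi^2/D^2$ as in its Lemma~1. The example in~\cite{AVP15} uses all three corrected forms.
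\end{rem}

\begin{rem}
The hypotheses were used only after integration over $\Omega$, and the form of $g$ played no role in III). So the same lines prove the integral criteria of~\cite[Corollary~1]{AVP15}, for a general $\bU$ and a general $\sigma$. Those criteria contain one more term, $\int_\Omega\bU\cdot\nabla E$, but it equals $\int_\Omega\nabla\cdot(E\bU)=0$. Likewise, dropping $\lambda V$ from~\eqref{eq:key} gives~\cite[Proposition~1]{AVP15}, with the forcing term included as in~\cite[Proposition~3.5]{AVGP19}. The abstract Theorem~1 quoted in~\cite{AVP15} is not needed; for completeness, Appendix~B proves it.
\end{rem}

\begin{rem}
For fixed $Re$ and $\psi_l$, the matrices in I)--III) are affine in $k_l$, $\eta_l^2$ and $\sigma_l$, so the search for a certificate is convex. They are polynomial in $\x$ when $\bU$ and the $\sigma_l$ are, which is the setting of the sum-of-squares programs in~\cite{AVP15}. If $\bU=U_1(x_2)\vec e_1$ and the $\sigma_l$ are constant, the matrices are affine functions of the single number $\partial_{x_2}U_1$. It then suffices to test them at the least and the greatest shear.
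\end{rem}

The term $\lambda V$ has one more use: it makes the $6\times6$ test III) unnecessary for deciding ISS.

\begin{cor}\label{cor}
If $M\ge0$ on $\Omega$, then~\eqref{eq:NS} is ISS with $\sigma=\bd'K\bd/\lambda$ and $\psi=\lambda/2$.
\end{cor}

\begin{proof}
Insert $\bu'K\bd\le\frac\lambda4\bu'K\bu+\frac1\lambda\bd'K\bd$ in~\eqref{eq:key}. This gives $\dot V+\frac\lambda2V\le\int_\Omega\sigma$, and~\eqref{eq:issq} follows as before.
\end{proof}

\section{Example: Rotating Couette Flow}\label{sec:ex}

Following~\cite{AVP15}, take $\Omega=(-1,1)\times(0,L)$, with walls at $x_2=\pm1$ and period $L$ in $x_3$. Let $\bU=x_2\vec e_1$ and $F_{12}=-F_{21}=Ro\in[0,1]$, the other entries of $F$ being zero. Then $C=\pi^2/(L^2+4)$ and
\[
M=\begin{bmatrix}\nu Ck_1&b&0\\ b&\nu Ck_2&0\\0&0&\nu Ck_2\end{bmatrix},
\]
where $2b=k_1(1-Ro)+k_2Ro$. So $M\ge0$ exactly when $b\le\nu C\sqrt{k_1k_2}$.

Let $0<Ro<1$. We have $b\ge\sqrt{k_1k_2\,Ro(1-Ro)}$, with equality for $k_1=Ro$, $k_2=1-Ro$. Condition I) is therefore feasible if and only if
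\begin{equation}\label{eq:thr}
Re^2\,Ro\,(1-Ro)\le C^2 .
\end{equation}
The left side is the Rayleigh number of the equivalent convection problem~\cite{EDW20}. For $Ro=0$ or $Ro=1$, a weight ratio of $(Re/2C)^2$ works at every $Re$, as found in~\cite{AVP15}.

By Theorem~\ref{thm} and Corollary~\ref{cor}, the flow is exponentially stable and ISS throughout the range~\eqref{eq:thr}. This includes the case of equality, where $M$ is singular. In particular, streamwise constant plane Couette flow is ISS at every Reynolds number. The value $Re_{ISS}=316$, computed in~\cite{AVP15} with the $\psi_l$ fixed, is thus not a threshold for ISS of this model.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:concl}

\subsection{Conclusions}

All three criteria of~\cite{AVP15} are consequences of the estimate~\eqref{eq:key}, which requires only the divergence theorem and Parseval's identity. The difference between the longest side and the diagonal of the cross-section supplies the decay rate.

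\subsection{Future Work}

The criteria remain sufficient conditions. The Fourier step treats each velocity component separately and ignores incompressibility. It would be useful to recover part of this loss while keeping a pointwise $3\times3$ test.

\section*{APPENDIX}

Neither part of this appendix is used in the proof of Theorem~\ref{thm}.

\subsection*{A. The Overshoot Cannot Be Omitted}

Keep the domain and boundary conditions of Section~\ref{sec:ex}, and take $\bU=0$, $F=\vec e_1\vec e_3^{\,\prime}$ and $\bd=0$. The only nonzero off-diagonal entries of $M$ are $M_{13}=M_{31}=-k_1/2$, whether or not the misprint in $M_{23}$ is corrected. So $M\ge0$ for $k_2/k_1=(Re/2C)^2$. The field
\[
\bu=e^{-\nu\pi^2t/4}\cos(\pi x_2/2)\,(t,0,1)',\qquad p=0,
\]
satisfies the boundary conditions, $\nabla\cdot\bu=0$, $\bu\cdot\nabla\bu=0$ and $\partial_t\bu-\nu\nabla^2\bu=F\bu$. Hence it solves~\eqref{eq:NS}, and
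\[
\|\bu(t)\|^2/\|\bu(0)\|^2=(1+t^2)\,e^{-\nu\pi^2t/2}.
\]
For $Re=10$ and $t=1$ this exceeds $1.2$, so~\eqref{eq:exp} fails with overshoot $1$. For $Re\ge2C$ and $t=Re$ it exceeds $4C^2e^{-\pi^2/2}\kappa$. The overshoot in Theorem~\ref{thm} is therefore optimal up to a factor depending only on $\Omega$.

\subsection*{B. General Functionals}

Theorem~1 of~\cite{AVP15}, taken there from~\cite{VAP14,AVP14}, concerns any functional $S\ge0$ that vanishes at $\bu=0$ and is absolutely continuous along solutions. Its three parts follow from the standard integrations used above.

\noindent I) Let $c_1\|\bu\|^2\le S\le c_2\|\bu\|^2$ and $\dot S\le-c_3\|\bu\|^2$, with $c_l>0$. Then $e^{c_3t/c_2}S$ is nonincreasing, so~\eqref{eq:exp} holds with rate $c_3/c_2$ and overshoot $c_2/c_1$.

\noindent II) Let $\dot S\le-\|\bu\|^2+\sum_l\eta_l^2\|d_l\|^2$. Integrating from $\bu(0)=0$ gives~\eqref{eq:gain}.

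\noindent III) Let $\beta_1(\|\bu\|)\le S\le\beta_2(\|\bu\|)$ with $\beta_1,\beta_2\in\mathcal{K}_\infty$, and let $\dot S+\psi S\le g=\int_\Omega\sigma$. The factor $e^{\psi t}$ gives $\beta_1(\|\bu(t)\|)\le r+s$, where $r=e^{-\psi t}\beta_2(\|\bu(0)\|)$ and $s=\psi^{-1}\sup_{[0,t)}g$. Since $r+s\le2\max(r,s)$, we get $\|\bu(t)\|\le\beta_1^{-1}(2r)+\beta_1^{-1}(2s)$. This is~\eqref{eq:iss} with the comparison functions stated in~\cite{AVP15}.

\end{document}
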